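# Rewiring Trust–Controversy Networks: A Weak-Coupling Population Threshold and an Exact Audience-Cap Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems keep changing who listens to whom, but the stability theory of the trust–controversy model of Lai, Liang, and Huang (2026) assumes a frozen network. We ask how many agents, and how large an audience per agent, rewiring needs in order to destabilize that model. Throughout, controversy erodes trust and the row-stochastic influence matrix may change at every step.

For $n\ge10$ identical agents with critical controversy memory, the threshold susceptibility in the weak-coupling limit is exactly $1/(2-1/\lfloor n/2\rfloor-1/\lceil n/2\rceil)$. For frozen networks it is $1$.

For finitely many agent types, any coupling strength, and column sums at most $L$, all populations recover at a common exponential rate if and only if $L^{1/p}\nu_p<1$ for some $p\in[2,\infty]$. Here $\nu_p$ is the largest $\ell_p$ gain of a single agent. It follows that, for every cap $1<L<\infty$, two types that are safe separately can be unsafe together.

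## 1 Introduction

Public trust in automated government is formed on platforms whose feeds change constantly. A voice that reaches thousands today may reach nobody tomorrow. An assessment of recoverability should account for this turnover.

Lai, Liang, and Huang (2026) couple Friedkin–Johnsen trust dynamics to a self-exciting memory of controversy. They characterize recovery on a fixed network by the spectral radius of a Jacobian. When memory dominates, their Theorem S1 confines this radius to a narrow band for every topology. In their experiments, even a star with one opinion leader has almost the same stability boundary as a random network.

We ask what happens when opinion leaders take turns. In their model, high trust raises perceived controversy, which later lowers trust. An agent who has long listened to skeptics therefore carries little controversy memory. Shown an enthusiast for one step, this agent can overshoot the enthusiast. The feed can then promote the agent as its next enthusiast while it prepares others in the same way. The mechanism needs a reserve of agents and sufficiently large audiences, and we quantify both requirements.

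Our contributions are as follows:

- For $n\ge10$ identical agents with dominant memory, we find the susceptibility above which rewiring produces growth faster than the memory term at weak coupling. Above it, we compute the worst growth rate to first order in the coupling (Theorem 1).
- For finitely many types and any audience cap, we determine the supremum of the growth rate over all populations, with no smallness assumption (Theorem 2).
- For identical agents at weak coupling, we reduce this criterion to sharp constants for centered moments (Theorem 3).
- We derive consequences for snapshot audits, time-averaged exposure rules, and mixed populations (Section 6.1).

## 2 Related Work

### 2.1 Opinion Dynamics on Changing Networks

In the model of Friedkin and Johnsen (1990), susceptibilities below one make each update a contraction in the maximum norm, so rewiring cannot cause growth. Proskurnikov et al. (2017) show that switching can prevent convergence when some susceptibilities equal one, but the joint spectral radius then equals one. Exponential growth in our setting comes from the negative feedback through controversy. For fixed networks of linear agents, stability is governed by frequency-domain tests (Fax and Murray 2004).

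### 2.2 Small-Gain Theorems and Switched Systems

Classical converse small-gain theorems concern perturbations bounded in one prescribed norm: $\ell_\infty$ (Khammash and Pearson 1991), $\ell_2$ (Shamma 1994), or $\ell_p$ (Young and Dahleh 1995). Their destabilizing perturbations may have memory and either sign. Kharitenko and Scherer (2022) obtain exactness of a multiplier test by replicating the plant, an idea we also use.

The sufficiency half of Theorem 2 is a standard small-gain argument, and its endpoints are the familiar $H_\infty$ and $\ell_1$ tests. The new part is necessity at every cap, using only memoryless stochastic matrices.

Weak coupling makes our system singularly perturbed. For general continuous-time switched systems of that kind, Chitour et al. (2023) bound the limiting Lyapunov exponent from above and below by auxiliary systems. For the present family, Theorem 1 gives matching bounds in closed form.

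### 2.3 Borrowed Tools

Inequalities between all $\ell_p$ norms can be converted into majorization by a catalyst (Turgut 2007; Aubrun and Nechita 2008). Our necessity proof adapts this idea. Its polynomial lemma is an elementary relative of the positivity theorem of Einsiedler, Mouat, and Tuncel (2003). The constants in Theorem 3 were studied by Franchetti (1990), Móri (2009), and Pinelis (2011). The upper estimate in Appendix D uses the method of Strzelecki (2020) for Hardy's operator minus the identity.

## 3 Model

### 3.1 Trust and Memory Updates

With a time-dependent network, the equations of Lai, Liang, and Huang for trust $T_t$ and controversy memory $H_t$ are

$$
\begin{aligned}
T_{t+1}&=AW_tT_t+BH_t+(I-A)T_{\rm in}+B\mu,\\
H_{t+1}&=\alpha T_t+cH_t+\beta\mu .
\end{aligned}\tag{1}
$$

Here $A=\operatorname{diag}(a_i)$ holds the susceptibilities and $B=\operatorname{diag}(b_i)$ the reactivities. Inherent trust $T_{\rm in}$ and the baseline event rate $\mu$ are constant. The memory term $c=\gamma+\beta$ is the sum of persistence and self-excitation. We call $c=1$ *critical memory*.

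**Assumptions.**

**R1 (Finitely many types).** The constants $\alpha,c>0$ are common to all agents. Each pair $(a_i,b_i)$ belongs to a fixed finite set of types, with $0<a_i<1$ and $b_i<0$. A *population* is any finite collection of such agents.

**R2 (Capped rewiring).** Each $W_t$ is an arbitrary row-stochastic matrix with column sums at most $L\in[1,\infty]$. The $j$th column sum is the *audience* of agent $j$. Thus $L=1$ means doubly stochastic, and $L=\infty$ means no cap.

The difference of two trajectories under the same schedule obeys

$$
X_{t+1}=J(W_t)X_t,\qquad J(W)=\begin{bmatrix}AW&B\\ \alpha I&cI\end{bmatrix}.\tag{2}
$$

Its worst growth rate is the joint spectral radius

$$
\hat\rho=\lim_{t\to\infty}\ \max_{W_0,\dots,W_{t-1}}\|J(W_{t-1})\cdots J(W_0)\|^{1/t}.
$$

If $\hat\rho<1$, all trajectories of (1) are bounded, even when $W_t$ is chosen from the state. If $\hat\rho>1$, some schedule produces an unbounded trajectory. We use three standard facts (Jungers 2009): $\hat\rho$ is continuous in the matrices, is invariant under transposition, and for block-triangular families equals the maximum over the diagonal blocks.

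### 3.2 Single-Agent Response

Let $x(t)$ be the trust block of $X_t$. Agent $i$ receives the input $u_i(t)=(W_tx(t))_i$. Dropping the index, its state obeys

$$
\xi(t+1)=F\xi(t)+ae_1u(t),\qquad x(t)=e_1^\top\xi(t),\qquad F=\begin{bmatrix}0&b\\ \alpha&c\end{bmatrix}.
$$

With *coupling* $q=\alpha|b|$, the transfer function is

$$
G(z)=\frac{a(z-c)}{z^2-cz+q}=\sum_{k\ge1}g_kz^{-k},\qquad g_1=a,\quad g_2=0,\quad g_3=-aq.\tag{3}
$$

Let $\rho_0$ be the largest spectral radius of $F$ over the types. For $r>\rho_0$, put $g^r_k=g_kr^{-k}$. Let $\nu_p(r)$ be the largest norm, over the types, of the operator $u\mapsto g^r*u$ on $\ell_p(\mathbb Z)$.

For one type with $4q<c^2$, write $0<\delta<\lambda$ for the roots of $z^2-cz+q$. Then

$$
g_k=-aq\,\frac{\lambda^{k-2}-\delta^{k-2}}{\lambda-\delta}\quad(k\ge2),\qquad
\nu_\infty(r)=\frac ar\Big(1+\frac q{r^2-cr+q}\Big).\tag{4}
$$

| Symbol | Description |
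|---|---|
| $a,\ c,\ q$ | Susceptibility, memory term, coupling |
| $\nu_p(r)$ | Largest single-agent $\ell_p$ gain at growth rate $r$ |
| $\rho_n$ | $\hat\rho$ for $n$ identical agents with no cap |
| $R(L)$ | Supremum of $\hat\rho$ over all populations, with cap $L$ |

## 4 Theoretical Analysis

### 4.1 Population Size

Define

$$
\tau=\frac1{\lfloor n/2\rfloor}+\frac1{\lceil n/2\rceil},\qquad \kappa=1-\tau,\qquad a_n^*=\frac1{1+\kappa}.
$$

For even $n$, this gives $a_n^*=n/(2n-4)$.

> **Theorem 1 (Finite populations).** Consider $n\ge10$ identical agents with no cap, and fix $a<c$.
>
> (i) If $a/c\ge a_n^*$, then as $q\to0$,
> $$\rho_n=c+\frac qc\Big(\frac{a\kappa}{c-a}-1\Big)+O(q^2),$$
> with a constant depending on $n,a,c$.
>
> (ii) If $a/c<a_n^*$, then $\rho_n<c$ for all sufficiently small $q>0$.

At critical memory and sufficiently weak coupling, every schedule is therefore stable if $a<a_n^*$, and some schedule is unstable if $a>a_n^*$.

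The lower bound splits the agents into two camps with rotating leaders (Appendix A). The upper bound must exclude every other schedule, including those with changing camps or fast oscillations. It uses an explicit Lyapunov function for the transposed system, built from the squares of the $\ell_1$ and $\ell_2$ norms (Appendix B).

### 4.2 Audience Size

Put

$$
\Gamma_L(r)=\min_{2\le p\le\infty}L^{1/p}\nu_p(r)\quad(L<\infty),\qquad \Gamma_\infty(r)=\nu_\infty(r).
$$

> **Theorem 2 (Audience-cap criterion).** Assume R1–R2.
>
> (i) $R(L)$ is the unique $r>\rho_0$ with $\Gamma_L(r)=1$. In particular, $R(L)<1$ if and only if $\rho_0<1$ and $\Gamma_L(1)<1$.
>
> (ii) For each $r\in(\rho_0,R(L))$, some population has an admissible schedule of some period $N$ and a nonzero solution with $X_{t+N}=r^NX_t$.
>
> (iii) $R(1)$ equals the supremum of $\rho(J(W))$ over all populations and all fixed row-stochastic $W$, with no cap.

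If $\Gamma_L(r)>1$, every exponent $p$ has an input that violates the small-gain inequality. The difficulty is that this input depends on $p$. Appendix C combines scaled copies of these inputs so that, at every magnitude, the population produces enough large outputs to supply its own inputs within the cap.

The same proof applies to any finite family of real, minimal, strictly proper, single-input single-output agents whose impulse responses have at least two nonzero terms.

### 4.3 The Cap Threshold at Weak Coupling

For $\theta\ge0$, define

$$
C_p(\theta)=\sup_Z\frac{\|Z-\theta\,\mathbb EZ\|_p}{\|Z\|_p},\qquad \Phi_L(\theta)=\inf_{2\le p\le\infty}L^{1/p}C_p(\theta),
$$

where $Z$ ranges over nonzero bounded real random variables. Franchetti (1990) proved that, for $1<p<\infty$,

$$
C_p(1)=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{1/(p-1)}+(1-s)^{1/(p-1)}\big)^{1-1/p}.
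$$

> **Theorem 3 (Explicit cap threshold).** Consider one type with $4q<c^2$ and $\lambda<1$. Let $L<\infty$ and $\theta=\delta/(1-\lambda)$. Then
> $$\frac{a}{1+\delta}\,\Phi_L(\theta)\le\Gamma_L(1)\le\frac{a(1+2\delta)}{1-\delta}\,\Phi_L(\theta).\tag{5}$$
> Put $a^*(L)=1/\Phi_L(1)$. At $c=1$, for fixed $a$ and all sufficiently small $q$, we have $R(L)<1$ if $a<a^*(L)$ and $R(L)>1$ if $a>a^*(L)$.
>
> Moreover, $a^*(1)=1$, while $\frac12<a^*(L)<1$ for $1<L<\infty$, and
> $$a^*(L)=\frac12+\frac{2+o(1)}{L^2}\qquad(L\to\infty).$$

Since $\delta\le2q/c$, the relative gap in (5) is $O(q/c)$ as $q/c\to0$, uniformly in the cap. The proof is in Appendix D.

## 5 Numerical Illustration

### 5.1 Setup

Take $n=10$, $a=0.9$, $b=-0.05$, $\alpha=0.5$, $\beta=0.4$, and $\gamma=0.5$. These coefficients lie at a corner of the ranges in the $\alpha$-sweep of Lai, Liang, and Huang. They give $c=0.9$, $q=0.025$, $\delta\approx0.02869$, and $\lambda\approx0.87131$. All numbers below are evaluations of closed formulas.

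### 5.2 Observations

**Frozen networks.** Here $\theta<1$, so $C_2(\theta)=1$ and (5) gives $\Gamma_1(1)<0.98$. By Theorem 2, every fixed network of any size is stable.

**Rotating leaders.** Split the agents into two camps of five. At $r=1.009$, formula (A.1) gives $S_1<0.7268$ and $S_5>0.8639$, so $2S_5-S_1>1$. Appendix A then yields a schedule of period five, with audiences at most five, under which a perturbation grows by $0.9\%$ per step.

**Thresholds at critical memory.** Theorem 1 gives $a_{10}^*=5/8$ and $a_{20}^*=5/9$. Franchetti's values $C_3(1)<1.0958$ and $C_4(1)<1.2116$ give $a^*(2)>0.72$, $a^*(3)>0.63$, and $a^*(5)>0.55$.

## 6 Discussion

### 6.1 Three Structural Implications

**Implication 1: Stable snapshots do not certify recovery, even under dominant memory.** Take $n\ge10$ identical agents with $a_n^*<a<1$, $c=1$, and small $q$. Theorems 1 and 3 give $R(1)<1<\rho_n$, and the premise $c-a>2\sqrt q$ of Theorem S1 holds. These strict inequalities persist for $c$ slightly below one. Every frozen network then recovers, but some schedule does not. By Theorem 2(iii), equal audiences at every step restore the size-independent guarantee for frozen networks.

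**Implication 2: Equal exposure on average does not improve the worst case.** Exposure rules are often amortized over time (Biega, Gummadi, and Weikum 2018). In the schedule with two equal camps, every agent has average audience exactly one. For one type with $4q<c^2$, these schedules nevertheless approach the uncapped rate $R(\infty)$ (Appendix A).

**Implication 3: Two safe populations can be unsafe together.** For every $1<L<\infty$, there are $c<1$ and two types such that $R(L)<1$ for each type alone and $R(L)>1$ for the pair (Appendix E). The two types need different exponents $p$. This cannot happen at $L=1$ or $L=\infty$, where a single exponent is optimal for all types.

### 6.2 Limitations

Our schedules are coordinated worst cases, and we do not claim that deployed recommenders follow them. Theorem 1 requires identical agents, $n\ge10$, and weak coupling, and the change in growth rate that it describes is only of order $q$. Theorem 2 gives no bound on the size of a destabilizing population. The dynamics are linear, so instability means departure from the range in which trust values are interpretable.

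### 6.3 Future Directions

It remains open to find the threshold for $n\le9$ and to treat a bound on population size and a cap together. Vector-valued trust and limits on the speed of rewiring are also not covered.

## Appendix A: The Two-Camp Schedule

**Patterns.** Fix $r>\rho_0$. A *pattern* consists of a type, a periodic real input $u$ on $\mathbb Z$, and the output $x=g^r*u$. The state

$$\xi(t)=\sum_{k\ge1}aF^{k-1}e_1\,r^{t-k}u(t-k)$$

solves the single-agent equation with input $r^tu(t)$ and output $r^tx(t)$.

Suppose each agent carries a pattern, not all inputs vanish, and at each time $u(t)=W_tx(t)$ for an admissible $W_t$. If $N$ is a common period, we may choose $W_t$ to be $N$-periodic. Then (2) has a nonzero solution with $X_{t+N}=r^NX_t$, so $\hat\rho\ge r$.

**Construction.** Consider one type with $4q<c^2$. By (4),

$$
S_k:=\sum_{j\ge0}g^r_{1+jk}=\frac ar-\frac{aq}{r(\lambda-\delta)}\Big(\frac{\lambda^{k-1}}{r^k-\lambda^k}-\frac{\delta^{k-1}}{r^k-\delta^k}\Big).\tag{A.1}
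$$

> **Lemma 1.** If $k+l=n$, $S_1\ne1$, and $S_k+S_l-S_1\ge1$, then $\rho_n\ge r$.

*Proof.* Agent $j$ of the first camp has input $U$ when $t\equiv j\pmod k$, and $U-1$ otherwise. Agent $j$ of the second camp has input $U-1$ when $t\equiv j\pmod l$, and $U$ otherwise.

The *leaders* at time $t$ are the agents with $j\equiv t-1$ in each camp. Their outputs are $(U-1)S_1+S_k$ and $US_1-S_l$. Choose $U$ so that the first equals $U$. The second then equals $U-(S_k+S_l-S_1)\le U-1$. Every required input is thus a convex combination of the two leaders' outputs, and this defines $W_t$. ∎

**Equal camps.** If $k=l$ and $2S_k-S_1\ge1$, we can instead take $U=\frac12$. The leaders' outputs are $\pm(S_k-S_1/2)$ and the inputs sum to zero, so each leader has audience $k$. Each agent leads once every $k$ steps and has average audience one. As $k\to\infty$, we have $2S_k-S_1\to\nu_\infty(r)$. By Theorem 2(i), these schedules attain every rate in $(\rho_0,R(\infty))$.

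**Lower bound in Theorem 1.** Dividing $J$ by $c$ replaces $(a,q,c)$ by $(a/c,q/c^2,1)$, so we may assume $c=1$. Put

$$\Lambda=\frac{a\kappa}{1-a}.$$

Take $k=\lfloor n/2\rfloor$, $l=\lceil n/2\rceil$, and $r=1+q(\omega-1)$, with $\omega$ near $\Lambda$. Since $\lambda=1-q+O(q^2)$, we have $r>\lambda$ for small $q$. For each fixed $j$, (A.1) gives $S_j=a-a/(j\omega)+O(q)$, uniformly in $\omega$. Hence $S_1<1$ and

$$S_k+S_l-S_1=a+\frac{a\kappa}{\omega}+O(q).$$

This is at least one when $\omega=\Lambda-Cq$, with $C$ large and $q$ small. Lemma 1 gives $\rho_n\ge1+q(\Lambda-1)-O(q^2)$.

## Appendix B: The Finite-Population Upper Bound

Keep $c=1$. Since $n\ge10$, we have $\tau\le2/5$ and $\kappa\ge3/5$. For a zero-sum vector $y\in\mathbb R^n$, define

$$
m(y)=\tfrac12\|y\|_1,\qquad V(y)=\|y\|_2^2+(1-2\tau)m(y)^2,
$$

$$
d(y)=y+\tfrac12(1-2\tau)m(y)\operatorname{sgn}y,
$$

with $\operatorname{sgn}0=1$. The function $V$ is convex, $2d(y)$ is a subgradient at $y$, and $\langle d(y),y\rangle=V(y)$.

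### B.1 A One-Step Inequality

> **Lemma 2.** Let $a_n^*\le a<1$, so that $\Lambda\ge1$. For zero-sum $y,v$ and $M\ge m(v)$,
> $$\Psi_a(v):=-2a\langle d(y),v\rangle+\big(m(y+av)-\kappa m(y)\big)_+^2-\big(M-\kappa m(y)\big)_+^2\le2\Lambda V(y).$$

*Proof.* The case $y=0$ is immediate, so normalize $m(y)=1$.

**Step 1: Extreme points.** The function $\Psi_a$ is convex in $v$. We may therefore take $v=M(e_j-e_i)$ with $i\ne j$. Put

$$s=(y_i)_++(-y_j)_+,\qquad \sigma=s-\tau,\qquad w=(M-\kappa)_+ .$$

For a zero-sum vector, $m$ is the largest sum over a subset of coordinates. Separating the subsets that contain $j$ but not $i$ from the others gives

$$m(y+av)\le\max\{1,\ 1+aM-s\}.\tag{B.1}$$

Call $(i,j)$ *crossing* if $y_i\ge0>y_j$. For a crossing pair, $d_i-d_j=s+1-2\tau=\kappa+\sigma$. For any other pair, $d_i-d_j\le s\le\kappa+\sigma$.

Finally, $M\le\kappa+w$ and Cauchy–Schwarz give, for every $f\ge0$,

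$$(aM+f)^2-w^2\le\frac{(a\kappa+f)^2}{1-a^2}.\tag{B.2}$$

**Step 2: A lower bound on $V$.** We claim that if the pair is crossing or $s\ge\tau$, then

$$V(y)\ge\kappa+\frac{\sigma^2}{1+\kappa}.\tag{B.3}$$

Suppose $y$ has $k$ nonnegative and $l$ negative coordinates. Let $\bar y$ equal $1/k$ on the former and $-1/l$ on the latter, and put $\tau'=1/k+1/l\in[\tau,2)$. For a crossing pair, Cauchy–Schwarz applied to $y-\bar y$ and $e_i-e_j-\bar y$ gives

$$\|y\|_2^2\ge\tau'+\frac{(s-\tau')^2}{2-\tau'}=2s-2+\frac{(2-s)^2}{2-\tau'}.$$

The right side is nondecreasing in $\tau'$. Replacing $\tau'$ by $\tau$ proves (B.3) for crossing pairs.

The largest and smallest coordinates of $y$ form a crossing pair, and this pair maximizes $s$. Hence (B.3) also holds whenever $s\ge\tau$, and $V(y)\ge\kappa$ always.

**Step 3: Noncrossing pairs with $s<\tau$.** By (B.1),

$$\Psi_a\le2aMs+\max\{\tau^2,(aM+\tau-s)^2\}-w^2\le(aM+\tau)^2-w^2.$$

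Since $\tau/\kappa\le2/3$ and $a\ge1/2$, we have $(a+\tau/\kappa)^2\le2a(1+a)$. Thus (B.2) gives $\Psi_a\le2\Lambda\kappa\le2\Lambda V(y)$.

In all remaining cases (B.3) holds. We treat the two branches of (B.1) in turn.

**Step 4: The branch $m(y+av)\le1+aM-s$.** Using (B.2) and then (B.3),

$$
\begin{aligned}
\Psi_a&\le2aM(\kappa+\sigma)+(aM-\sigma)^2-w^2\\
&=(aM+\kappa)^2-w^2-\kappa^2+\sigma^2\\
&\le2\Lambda\kappa+\sigma^2\le2\Lambda V(y).
\end{aligned}
$$

**Step 5: The branch $m(y+av)\le1$.** With $D=\kappa+\sigma\ge0$,

$$\Psi_a\le2a(\kappa+w)D+\tau^2-w^2\le2a\kappa D+a^2D^2+\tau^2 .$$

We show that the last expression is at most $2\Lambda(\kappa+\sigma^2/(1+\kappa))$. The ratios $a/\Lambda$, $a^2/\Lambda$, and $1/\Lambda$ decrease on $[\frac12,1)$. It therefore suffices to take $a=1/(1+\kappa)$, where $\Lambda=1$. The required inequality becomes

$$\big(\kappa(1+a)+a\sigma\big)^2-2a\sigma^2\le4\kappa-1.$$

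The maximum of the left side over real $\sigma$ is

$$\frac{2\kappa^2(2+\kappa)^2}{(1+\kappa)(1+2\kappa)}=4\kappa-1-\frac{(1-\kappa)\big(2\kappa^2(1+\kappa)-1\big)}{(1+\kappa)(1+2\kappa)}.$$

The subtracted term is nonnegative for $3/5\le\kappa\le1$. ∎

**Below the threshold.** Suppose $\vartheta=a/a_n^*<1$. Then $\Psi_a(v)=\Psi_{a_n^*}(\vartheta v)$, and $\Psi_{a_n^*}(0)\le\tau^2m(y)^2\le V(y)$. Convexity gives $\Psi_a(v)\le(1+\vartheta)V(y)$. In both regimes, therefore,

$$\Psi_a(v)\le2\Lambda'V(y),\tag{B.4}$$

where $\Lambda'=\Lambda$ if $a\ge a_n^*$, and $\Lambda'=(1+\vartheta)/2<1$ otherwise.

### B.2 The Lyapunov Estimate

**Transposed dynamics.** After rescaling the second block, the transposed matrices act by

$$\zeta_{t+1}=aW_t^\top\zeta_t+y_t,\qquad y_{t+1}=y_t-q\zeta_t .$$

The matrix $W_t^\top$ preserves coordinate sums and does not increase the $\ell_1$ norm. The sums of $\zeta_t$ and $y_t$ evolve by a fixed matrix with characteristic polynomial $(z-a)(z-1)+q$. For small $q$, its roots lie in $(a,1)$. By block triangularity, it remains to bound growth on the invariant subspace where both sums vanish.

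**An invariant cone.** Put $K=2/(1-a)$. If $m(\zeta_t)\le Km(y_t)$, then

$$m(\zeta_{t+1})\le(1+aK)m(y_t),\qquad m(y_{t+1})\ge(1-qK)m(y_t).$$

Thus the cone $m(\zeta)\le Km(y)$ is invariant when $qK^2\le1$. It contains a basis of the zero-sum subspace, so it suffices to bound trajectories in the cone.

**The energy.** Set

$$E_t=V(y_{t+1})+q\big(m(\zeta_t)-\kappa m(y_{t+1})\big)_+^2 .$$

Write $y=y_{t+2}$, $v=W_t^\top\zeta_t$, and $M=m(\zeta_t)\ge m(v)$. In the cone, $y_t$ and $y_{t+1}$ both equal $y+O(q\|y\|)$. Also $\zeta_{t+1}=y+av+O(q\|y\|)$ and $E_t=(1+O(q))V(y)$. All constants are independent of $t$ and of the schedule.

The subgradient inequality at $y$ gives

$$V(y_{t+2})-V(y_{t+1})\le-2q\langle d(y),\zeta_{t+1}\rangle.$$

Consequently

$$E_{t+1}-E_t\le-2qV(y)+q\Psi_a(v)+O(q^2)V(y).$$

By (B.4), $E_{t+1}\le\big(1+2q(\Lambda'-1)+O(q^2)\big)E_t$. On the cone, $E_t$ is comparable to the squared norm of the state. The growth rate on the zero-sum subspace is therefore at most $1+q(\Lambda'-1)+O(q^2)$. Together with Appendix A, this proves both parts of Theorem 1. ∎

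## Appendix C: Proof of the Audience-Cap Criterion

### C.1 Properties of the Gains

The $\ell_p$ norm of convolution with a real summable kernel is the same over real and complex scalars. It is the same for conjugate exponents, and it lies between its values at $p=2$ and $p=\infty$. As a supremum over finitely supported inputs, it is lower semicontinuous in $1/p$. Hence the minimum defining $\Gamma_L$ is attained. It is unchanged if $p$ ranges over $[1,\infty]$, and $\Gamma_1=\nu_2$.

For $0<s<1$ and $k\ge1$, the number $s^{k-1}$ is the average of $e^{i(k-1)\omega}$ against the Poisson kernel. Modulating a kernel preserves its convolution norm, so $\nu_p(r/s)\le s\nu_p(r)$. Thus $\Gamma_L$ decreases strictly to zero. It is continuous because $g^r$ is continuous in $\ell_1$.

Since $q\ne0$, no pole in (3) cancels. As $\nu_2(r)$ is the largest value of $|G|$ on $|z|=r$ over the types, $\Gamma_L(r)\to\infty$ when $r\downarrow\rho_0$. The equation $\Gamma_L(r)=1$ therefore has exactly one root.

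### C.2 Sufficiency

Suppose $\Gamma_L(r)<1$, and let $p$ attain it. Jensen's inequality gives $\|Wv\|_p\le L^{1/p}\|v\|_p$, where the factor is one for $p=\infty$.

Let $Z_T$ be the $\ell_p$ norm of $r^{-t}x_i(t)$ over all agents and $0\le t\le T$. Since $\sum_kr^{-k}\|F^k\|<\infty$ for each type, variation of constants gives

$$Z_T\le C\|X_0\|_p+\Gamma_L(r)Z_T .$$

Hence $\|u(t)\|_p\le C'r^t\|X_0\|_p$. A second application gives $\|X_t\|_p\le C''r^t\|X_0\|_p$. The constants do not depend on the population or the schedule, and $R(L)\le r$.

### C.3 A Positivity Lemma

We use Pólya's theorem in the following form (Hardy, Littlewood, and Pólya 1952, Theorem 56). If a real polynomial $E$ is positive on $[0,\infty)$, then $(1+w)^ME(w)$ has nonnegative coefficients for all large $M$.

> **Lemma 3.** Let $P_1,\dots,P_m$ be nonzero real polynomials such that, at each $w\in[0,1]$, at least one is positive. There are nonzero polynomials $Q_j$ with nonnegative integer coefficients such that, for every $k$, the coefficients of $\sum_jQ_jP_j$ of degree at most $k$ have nonnegative sum.

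*Proof.* Add $P_0=w-1$, and put $d_j=\deg P_j$ and $d=\max_jd_j$. Each $f_j=P_j(w)/(1+w)^{d_j}$ is a polynomial in $s=w/(1+w)$. Since $f_0=2s-1$, some $f_j$ is positive at every $s\in[0,1]$. Thus $\sum_j(f_j)_+f_j>0$ on $[0,1]$.

This inequality survives when each $(f_j)_+$ is replaced by a Bernstein approximation of large degree $D$, with coefficients perturbed slightly to positive rationals. The approximation has the form $B_j(w)/(1+w)^D$, where $B_j$ has positive rational coefficients. Hence

$$\sum_{j\ge0}(1+w)^{d-d_j}B_jP_j>0\quad\text{on }[0,\infty).$$

Apply Pólya's theorem and clear the denominators of the multipliers. We obtain $\sum_{j\ge1}Q_jP_j=(1-w)Q_0+E'$, where $Q_0$ and $E'$ have nonnegative coefficients. The coefficients of $(1-w)Q_0$ up to degree $k$ sum to the $k$th coefficient of $Q_0$, which proves the claim. ∎

### C.4 Necessity

Suppose $L<\infty$ and $\Gamma_L(r)>1$. Fix $\eta>1$ with $\eta^2<\Gamma_L(r)$. Norms and sums for a pattern are taken over one period.

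**Step 1: A pattern for each exponent.** Repeat a finitely supported input with period $N$. As $N\to\infty$, the periodic output converges pointwise to the original output. By Fatou's lemma (or directly, for $p=\infty$), each $p\in[1,\infty]$ therefore has a pattern with

$$L^{1/p}\|x\|_p>\eta^2\|u\|_p .\tag{C.1}$$

**Step 2: Counting by magnitude.** Round output magnitudes down, and input magnitudes up, to powers of $\eta$. Record the result in the Laurent polynomial

$$P(w)=L\sum_{x(t)\ne0}w^{\lceil-\log_\eta|x(t)|\rceil}-\sum_{u(t)\ne0}w^{\lfloor-\log_\eta|u(t)|\rfloor}.$$

Scaling a pattern by $\eta^{-k}$ multiplies $P$ by $w^k$. We can thus normalize any nonzero $P$ to a polynomial with $P(0)\ne0$, without changing its sign on $(0,\infty)$. At every $w\in[0,1]$, some normalized $P$ is positive:

- For $w=\eta^{-p}$ with $1\le p<\infty$, the pattern in (C.1) has $P(w)\ge L\eta^{-p}\|x\|_p^p-\eta^p\|u\|_p^p>0$.
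- For $w=0$, use (C.1) with $p=\infty$. The smallest output exponent is below every input exponent, so the lowest coefficient is positive.
- For $w=\eta^{-p}$ with $0\le p<1$, take a type with $\|g^r\|_1=\nu_\infty(r)>\eta$. Use a unit impulse repeated with a long period. Then $\|x\|_1>\eta$, and at least two outputs per period are nonzero. For $p>0$ we get $P(w)\ge(\|x\|_1/\eta)^p-1>0$. Also $P(1)\ge2L-1>0$.

By compactness, finitely many normalized patterns satisfy the hypothesis of Lemma 3.

**Step 3: The population.** Let $Q_{jk}$ be the coefficient of $w^k$ in $Q_j$. For each $j$, each $k$, and each time shift within the period of pattern $j$, take $Q_{jk}$ agents carrying that shift scaled by $\eta^{-k}$.

At every time, the rounded inputs and outputs of this population are counted by $\sum_jQ_jP_j$. Given $s>0$, put $k=\lfloor-\log_\eta s\rfloor$. An input of magnitude at least $s$ has exponent at most $k$. An output with exponent at most $k$ has magnitude at least $s$. Lemma 3 therefore gives

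$$\#\{i:|u_i(t)|\ge s\}\le L\,\#\{i:|x_i(t)|\ge s\}.\tag{C.2}$$

This also holds trivially for $s=0$.

**Step 4: The network.** Fix $t$. Number the inputs by decreasing magnitude, and number the outputs separately in the same way. Let $\omega_{ij}$ be the length of $(i-1,i]\cap(L(j-1),Lj]$. This matrix has row sums one and column sums at most $L$.

If $\omega_{ij}>0$, then $i/L>j-1$. By (C.2), at least $j$ outputs have magnitude at least $|u_i|$, so $|x_j|\ge|u_i|$.

Replace each agent by two copies, labeled $\epsilon=\pm1$, that carry $\epsilon$ times its pattern. Let listener $(i,\epsilon)$ give source $(j,\epsilon')$ the weight

$$\tfrac12\,\omega_{ij}\big(1+\epsilon\epsilon'u_i/x_j\big),$$

reading the ratio as zero when $x_j=0$. These weights are nonnegative, with row sums one and column sums at most $L$. Listener $(i,\epsilon)$ receives exactly $\epsilon u_i$. The pattern construction of Appendix A now gives a periodic schedule with growth rate $r$.

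**No cap.** If $\nu_\infty(r)>1$, Step 1 provides a nonzero pattern of some period $N$ with $\|x\|_\infty\ge\|u\|_\infty$. Its $N$ shifts satisfy (C.2) with $L=N$, and Step 4 applies. This completes parts (i) and (ii).

### C.5 Fixed Networks

An eigenvalue $z$ of $J(W)$ with $|z|>R(1)$ would give a nonzero vector $x$ with $x_i=G_i(z)(Wx)_i$. Taking maximum norms contradicts $|G_i(z)|<1$.

Conversely, if $\rho_0<r<R(1)$, some type has $|G(z)|>1$ at a point with $|z|=r$. For large $n$, the number $1/G(z)$ lies in the convex hull of the $n$th roots of unity. It is then an eigenvalue of a stochastic circulant $W$, and $z$ is an eigenvalue of $J(W)$. This proves (iii). ∎

## Appendix D: Proof of the Explicit Cap Threshold

Define the averaging operator $(\mathcal Ku)(t)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}u(t-k)$. We first show that, for $2\le p\le\infty$,

$$C_p(\theta)\le\|I-\theta\mathcal K\|_{p\to p}\le C_p(\theta)+2\theta(1-\lambda).\tag{D.1}$$

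For $p=\infty$, the norm and $C_\infty(\theta)$ both equal $1+\theta$. Let $p<\infty$ and write $C=C_p(\theta)$.

**Lower estimate.** Let $u(1),\dots,u(N)$ be independent copies of $Z$, with $u=0$ elsewhere. Conditioning on $u(t)$ and applying Jensen's inequality gives

$$\mathbb E|u(t)-\theta\mathcal Ku(t)|^p\ge\mathbb E|Z-\theta(1-\lambda^{t-1})\mathbb EZ|^p .$$

Average over $1\le t\le N$ and let $N\to\infty$.

**Upper estimate.** Put $f(v)=|v-\theta|^p-C^p|v|^p$. Testing the definition of $C$ on two-valued variables of mean one gives $f(v)/(v-1)\le f(v')/(v'-1)$ whenever $v'<1<v$. Some real $D$ therefore satisfies $f(v)\le D(v-1)$ for all $v$. By homogeneity and continuity,

$$|v-\theta y|^p-C^p|v|^p\le D|y|^{p-2}y\,(v-y)\qquad(v,y\in\mathbb R).\tag{D.2}$$

Extend a finitely supported $u$ to a step function on $\mathbb R$. Solve $Y'=(-\log\lambda)(u-Y)$ with $Y=0$ far to the left. At integers, $Y=\mathcal Ku$. On $[t,t+1]$,

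$$|Y-\mathcal Ku(t)|\le(1-\lambda)|u(t)-\mathcal Ku(t)|.$$

With $(v,y)=(u,Y)$, the right side of (D.2) is a multiple of $(|Y|^p)'$ and integrates to zero. Hence $\|u-\theta Y\|_p\le C\|u\|_p$. The triangle inequality and $\|I-\mathcal K\|_{p\to p}\le2$ complete (D.1).

**Factorization.** We have

$$G(z)=\frac a{z-\delta}\Big(1-\frac\delta{z-\lambda}\Big).$$

The second factor is $I-\theta\mathcal K$. The first has norm at most $a/(1-\delta)$, and its inverse has norm at most $(1+\delta)/a$. Since $\theta(1-\lambda)=\delta$ and $C\ge1$, (D.1) gives (5). At $c=1$ we have $\theta=1$, and $\delta\to0$ as $q\to0$. The threshold statement follows from Theorem 2.

**Dependence on the cap.** We use $C_2(1)=1$, $C_\infty(1)=2$, and the asymptotic formula $C_p(1)^p\sim2^p/\sqrt{8ep}$ as $p\to\infty$ (Móri 2009; Pinelis 2011). Thus

$$\log\frac{L^{1/p}C_p(1)}2=\frac1{2p}\log\frac{L^2(1+\varepsilon_p)}{8ep},\qquad\varepsilon_p\to0.\tag{D.3}$$

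This is negative for large $p$, so $a^*(L)>\frac12$. Since $C_p(1)\ge1$ and $C_p(1)\to2$, we have $\Phi_L(1)>1$ for $L>1$, while $\Phi_1(1)=1$.

As $L\to\infty$, (D.3) becomes positive on any bounded range of $p$, so only large $p$ matter. For $K>0$, the function $(2p)^{-1}\log(K/(ep))$ has minimum $-1/(2K)$, attained at $p=K$. Comparing with $K=(1\pm\varepsilon)L^2/8$ gives $\log(\Phi_L(1)/2)=-(4+o(1))/L^2$, as required. ∎

## Appendix E: Mixed Populations

Fix $1<L<\infty$ and $\alpha>0$. Choose a first type with susceptibility $a\in(\frac12,a^*(L))$ and small coupling. At $c=1$, Theorem 3 and (4) give $\Gamma_L(1)<1<\nu_\infty(1)$. Both inequalities persist for some $c<1$, which we now fix. By lower semicontinuity, there is a finite $p_0\ge2$ such that this type has $\nu_p(1)>1$ for all $p\ge p_0$.

Choose a second type with susceptibility $a'\in(L^{-1/p_0},1)$. By (4), sufficiently small coupling gives this type $\nu_\infty(1)<1$. Its gain is at least $g_1=a'$ for every $p$, so it has $L^{1/p}\nu_p(1)>1$ for all $p\le p_0$.

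Each type alone has $\Gamma_L(1)<1$, whereas the pair has $\Gamma_L(1)>1$. Theorem 2 gives Implication 3. ∎

## References

Aubrun, G.; and Nechita, I. 2008. Catalytic majorization and $\ell_p$ norms. *Communications in Mathematical Physics*, 278: 133–144.

Biega, A. J.; Gummadi, K. P.; and Weikum, G. 2018. Equity of attention: Amortizing individual fairness in rankings. In *Proceedings of SIGIR*.

Chitour, Y.; Haidar, I.; Mason, P.; and Sigalotti, M. 2023. Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems. *Automatica*, 155.

Einsiedler, M.; Mouat, R.; and Tuncel, S. 2003. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatshefte für Mathematik*, 140: 267–283.

Fax, J. A.; and Murray, R. M. 2004. Information flow and cooperative control of vehicle formations. *IEEE Transactions on Automatic Control*, 49(9): 1465–1476.

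Franchetti, C. 1990. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Bollettino dell'Unione Matematica Italiana B (7)*, 4(4): 803–821.

Friedkin, N. E.; and Johnsen, E. C. 1990. Social influence and opinions. *Journal of Mathematical Sociology*, 15(3–4): 193–206.

Hardy, G. H.; Littlewood, J. E.; and Pólya, G. 1952. *Inequalities*, 2nd edition. Cambridge University Press.

Jungers, R. 2009. *The Joint Spectral Radius: Theory and Applications*. Springer.

Khammash, M.; and Pearson, J. B. 1991. Performance robustness of discrete-time systems with structured uncertainty. *IEEE Transactions on Automatic Control*, 36(4): 398–412.

Kharitenko, A.; and Scherer, C. W. 2022. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

Lai, J.; Liang, H.; and Huang, W. 2026. Stability of AI governance systems: A coupled dynamics model of public trust and social disruptions. arXiv:2603.20248.

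Móri, T. F. 2009. Sharp inequalities between centered moments. *Journal of Inequalities in Pure and Applied Mathematics*, 10(4): Article 99.

Pinelis, I. 2011. Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities. arXiv:1111.2622.

Proskurnikov, A. V.; Tempo, R.; Cao, M.; and Friedkin, N. E. 2017. Opinion evolution in time-varying social influence networks with prejudiced agents. arXiv:1704.06900.

Shamma, J. S. 1994. Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39(4): 714–724.

Strzelecki, M. 2020. Hardy's operator minus identity and power weights. *Journal of Functional Analysis*, 279. arXiv:1909.04780.

Turgut, S. 2007. Catalytic transformations for bipartite pure states. *Journal of Physics A*, 40: 12185–12212.

Young, P. M.; and Dahleh, M. A. 1995. Robust $\ell_p$ stability and performance. *Systems & Control Letters*, 26: 305–312.
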